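# Revenue Feedback Suffices for Variance-Dependent Regret in Multinomial Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Oh (2025) showed that regret in contextual multinomial logistic (MNL) bandits is controlled by the variance of the reward. Their algorithms learn from the identity of the chosen item. We show that the reward alone is enough.

Against adaptively chosen features and rewards, an agent that sees only its revenue can achieve regret $\tilde O\big(d\sqrt{\sum_t\bar\sigma_t^2}+e^{2B}d^3\big)$. Here $d$ is the dimension, $B$ bounds the parameter norm, and $\bar\sigma_t^2$ is the largest reward variance among nearly optimal assortments. Neither term depends on the assortment size $K$ or on the number of items. The key is an exchange inequality that makes expected revenue nearly linear at every scale of suboptimality.

For uniform rewards the feedback is one bit. In that case we obtain a one-pass confidence ellipsoid of radius $O(\sqrt{d\log(BT)})$ and an algorithm whose cost per round does not grow with time.

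We also show that the variance-dependent rate belongs specifically to revenue feedback. It is optimal for that feedback at every variance level. Any coarsening of the revenue forces $\Omega(T^{2/3})$ regret, and choice feedback can beat the rate by a factor of $\sqrt K$.

## 1 Introduction

In a contextual MNL bandit, an agent repeatedly offers at most $K$ of $N$ items, and a user picks one of them or leaves. Choice probabilities are determined by item features and an unknown parameter in $\mathbb R^d$ of norm at most $B$. A sequence of papers has removed curvature constants and factors of $K$ from the leading term of the regret (Chen et al., 2020; Perivier and Goyal, 2022; Lee and Oh, 2024).

Lee and Oh (2025) reached the leading term $d\log(BT)\sqrt{\sum_t\sigma_t^2}$, where $\sigma_t^2$ is the variance of the reward in round $t$. This is the form one expects from a bandit with scalar observations. Their estimator, however, uses a $(K+1)$-valued observation, and they motivate $K$-free regret by the extra information in larger assortments. The distinction matters when a platform sees that an offer produced a sale but cannot attribute the sale to an item.

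Existing analyses need the identity of the chosen item. With it, the Fisher information of a round covers every offered feature and pays for the Taylor remainder. With a purchase bit, the information has rank one while the remainder still involves $K$ features. For two equally priced items with features $x$ and $-x$, the gradient of the revenue vanishes at the origin and the remainder does not. This leads to two questions:

- *Is variance-dependent, $K$-free regret possible when the agent observes only its revenue?*
- *For which feedback is the variance-dependent rate the right one?*

Section 4.1 develops the structural tool. Sections 4.2 and 4.3 answer the first question, and Section 4.4 answers the second. The contributions are as follows.

- **Revenue suffices for arbitrary rewards (Theorem 4.4).** The leading term is $d\log(BT)\sqrt{\sum_t\bar\sigma_t^2}$, and the entire bound is free of $K$ and $N$.
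- **An online confidence bound from one bit (Theorem 4.6).** For uniform rewards, a one-pass estimator attains the leading term that Lee and Oh obtain from maximum likelihood and choice feedback. A polynomial-time version loses a factor $\sqrt d$.
- **Tightness (Theorems 4.8 and 4.9, Proposition 4.10).** The rate is optimal under revenue feedback and unattainable under coarser feedback. It is not optimal under choice feedback.

*Table 1. Regret bounds up to logarithmic factors. The curvature constant of Lee and Oh satisfies $1/\kappa=O(K^2e^{3B})$. The last column shows only the dependence on $t$; Remark 4.7 gives our full costs.*

| Result | Feedback | Rewards | Leading term | Additive term | Cost per round |
|---|---|---|---|---|---|
| Lee and Oh (2025), online | choice | any | $Bd\sqrt{\sum\sigma_t^2}$ | $(B^3d^2+B^4d)/\kappa$ | $O(1)$ |
| Lee and Oh (2025), MLE | choice | any | $d\sqrt{\sum\sigma_t^2}$ | $d^2/\kappa$ | $O(t)$ |
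| Theorem 4.4 | revenue | any | $d\sqrt{\sum\bar\sigma_t^2}$ | $e^{2B}d^3$ | intractable |
| Theorem 4.6, $\gamma=1$ | revenue | uniform | $d\sqrt{\sum\sigma_t^2}$ | $e^{2B}d^3$ | $O(1)$ |

## 2 Related Work

**Logistic and MNL bandits.** The works above assume choice feedback, as do Oh and Iyengar (2021), Zhang and Luo (2024) and Zhang et al. (2026). For $K=1$ the two kinds of feedback coincide. With uniform rewards, that case is the logistic bandit (Abeille et al., 2021; Faury et al., 2022; Zhang et al., 2025). We take the adaptive warm-up and the restricted update space from Faury et al. (2022) and Lee and Oh (2025). We are not aware of an earlier regret analysis of contextual MNL bandits with revenue feedback and $K\ge2$.

**Aggregate feedback.** Rejwan and Mansour (2020) study additive rewards. Goyal and Sinha (2025) study slates whose feedback follows a single logistic model. In both, the mean depends on one linear form in the parameter. Han et al. (2021) show that when item values change adversarially, a non-polynomial aggregate has minimax regret of order $\sqrt{N^KT}$ for fixed $K$.

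**Techniques.** Our exchange inequality yields an error proportional to suboptimality gaps. Liu et al. (2023) assume a condition of this kind for linear bandits, whereas we derive one for the MNL model. We combine it with several known tools:

- inverse gap weighting with optimal designs (Abe and Long, 1999; Foster and Rakhlin, 2020; Zhu et al., 2022), and extrapolation from a design under misspecification (Lattimore et al., 2020);
- tempered posteriors (Zhang, 2006) and online Newton updates (Hazan et al., 2007);
- randomization that cancels a common nuisance term (Krishnamurthy et al., 2018), and greedy-versus-challenger comparisons (Bengs et al., 2022);
- the polyhedral relaxation of a confidence ellipsoid (Dani et al., 2008).

## 3 Preliminaries

**Notations.** We write $\|x\|_H^2=x^\top Hx$, and $\Pi^H_{\mathcal K}$ for projection onto $\mathcal K$ in this norm. The Euclidean ball of radius $B$ is $\mathbb B$, and $\operatorname{sig}(z)=1/(1+e^{-z})$. For a failure level $\delta\in(0,1)$, let $\iota=\log(8BT/\delta)$. The symbol $\lesssim$ hides universal constants only. We drop the index $t$ when the round is fixed.

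### 3.1 Problem Setting

In round $t\le T$, an adversary that may use the entire past reveals features $x_{ti}$ and rewards $r_{ti}$ for $i\in[N]$. The agent offers $S_t\in\mathcal S=\{S\subseteq[N]:|S|\le K\}$, where $K\le N$. Put
$$v_{ti}(w)=e^{x_{ti}^\top w},\qquad Z_t(S,w)=1+\sum_{i\in S}v_{ti}(w).$$
The user chooses $c_t=i\in S_t$ with probability $v_{ti}(w^\star)/Z_t(S_t,w^\star)$, and $c_t=0$ otherwise.

The revenue is $Y_t=r_{t,c_t}$, with $r_{t0}=0$. Under **choice feedback** the agent sees $c_t$. Under **revenue feedback** it sees only $Y_t$. Rewards are *uniform* if all $r_{ti}=1$.

**Assumption 3.1.** We have $\|x_{ti}\|_2\le1$, $r_{ti}\in(0,1]$ and $w^\star\in\mathbb B$. The agent knows $T$ and $B\ge1$.

Items with zero reward never help, so excluding them loses nothing.

Let $R_t(S,w)$ and $\operatorname{Var}_t(S,w)$ be the mean and variance of the revenue, and let $R_t^\star(w)=\max_{S}R_t(S,w)$. The regret is
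$$\operatorname{Reg}_T=\sum_{t=1}^T\big(R_t^\star(w^\star)-R_t(S_t,w^\star)\big).$$
Let $\sigma_t^2=\operatorname{Var}_t(S_t,w^\star)$. For uniform rewards, let $\kappa_t^\star$ be the variance at an optimal assortment.

**Definition 3.2.** A set $\mathcal V\subseteq\mathbb R^d$ is *$\alpha$-local* in round $t$ if $|x_{ti}^\top(w-w')|\le\alpha$ for all $i$ and all $w,w'\in\mathcal V$. The *local variance* $\bar\sigma_t^2(\alpha)$ is the maximum of $\operatorname{Var}_t(S,w^\star)$ over assortments $S$ that are optimal for some $w$ with $\max_i|x_{ti}^\top(w-w^\star)|\le\alpha$.

Across an $\alpha$-local set, $Z(S,w)$ varies by a factor of at most $e^\alpha$. Hence the probability of any outcome, and the variance of the revenue, vary by a factor of at most $e^{2\alpha}$.

We write $\mathbb E_t$ for expectation given the past and the current features and rewards. We often use Ville's inequality: a nonnegative supermartingale started at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.

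## 4 Main Results

### 4.1 An Exchange Inequality for MNL Revenue

The Taylor remainder of one assortment cannot be bounded by its linear term. The remainder of a swap of two items can be, once the gap between the items is included.

**Lemma 4.1 (One swap).** Let $a,a'\in\mathbb R$ and $|s|,|s'|\le\alpha\le1/24$. Put
$$g_0=a-a',\qquad \ell=as-a's',\qquad g_1=ae^s-a'e^{s'}.$$
Then
$$|g_1-g_0-\ell|\le\min\big\{2\alpha(|g_0|+|\ell|),\ 8\alpha(|g_0|+|g_1|)\big\}.$$
If $(s,s')$ is random with mean zero, then also $|g_0|\le2\,\mathbb E|g_1|$.

Two assortments differ by a list of swaps, and any subset of those swaps gives a feasible assortment. If large swap effects cancelled each other, performing only the favorable swaps would give a much better assortment. So between nearly optimal assortments, the sum of the *absolute* swap effects is small. This removes $K$ from the analysis.

**Proposition 4.2 (Exchange inequality).** Let $\mathcal V$ be compact, convex and $\alpha$-local, with $\alpha\le1/24$. Let $\mu$ be a distribution on $\mathcal V$ with mean $\bar w$, and write $\bar R(S)=\mathbb E_\mu R(S,w)$. For $\rho\in\mathbb R$, define
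$$\psi(S)=\frac{1}{Z(S,\bar w)}\Big(1,\ \sum_{i\in S}v_i(\bar w)(r_i-\rho)x_i\Big)\in\mathbb R^{d+1}.\tag{1}$$
For a nonempty family $\mathcal A\subseteq\mathcal S$, let
$$M(w)=\max_{S\in\mathcal A}|R(S,w)-\rho|+(R^\star(w)-\rho)_+ .$$
Then for each $w\in\mathcal V$ there is $\theta(w)\in\mathbb R^{d+1}$ such that
$$\max_{S\in\mathcal A}\big|R(S,w)-\bar R(S)-\psi(S)^\top\theta(w)\big|\le202\,\alpha\,\big(M(w)+\mathbb E_\mu M\big).$$

**Discussion of Proposition 4.2.** Taylor's theorem gives an absolute error of order $\alpha^2$, which would force $\alpha$ to shrink polynomially with $T$. Here the error is relative to the revenue differences that remain to be resolved. One localization to $\alpha\asymp d^{-1/2}$ therefore serves at every accuracy. The first coordinate of $\psi$ absorbs the nonlinear contribution shared by the whole family. The proofs are in Appendix A.

### 4.2 Arbitrary Rewards with Adaptive Warm-Up

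**Adaptive warm-up.** The revenue from a singleton reveals the choice. Set $\zeta=5e^B\sqrt{d\iota}$, and start from $u=0$ and $W=I_d$. Using the values at the start of round $t$, let
$$\mathcal E_t=\{w:\|w-u\|_W\le\zeta\}.$$
The round is a *warm-up round* if some feature $x=x_{ti}$ has $\|x\|_{W^{-1}}>\alpha/(2\zeta)$. In that case the agent offers $\{i\}$, sets $y=\mathbb 1\{Y_t>0\}$, and updates, in this order,
$$W\leftarrow W+xx^\top,\qquad u\leftarrow\Pi^W_{\mathbb B}\Big(u+4e^B\big(y-\operatorname{sig}(x^\top u)\big)W^{-1}x\Big).$$
All other rounds are *main rounds*. In a main round, $\mathcal E_t$ is $\alpha$-local by the Cauchy–Schwarz inequality.

**Lemma 4.3 (Warm-up).** For $0<\alpha\le1$ there are at most $200e^{2B}d^2\iota^2/\alpha^2$ warm-up rounds. With probability at least $1-\delta$, every $\mathcal E_t$ contains the Euclidean ball of radius $1/(2T)$ around $w^\star$.

**Assortment selection.** We use the theorem of Kiefer and Wolfowitz (1960) in the following form. For a finite set $\mathcal A$ and a map $\psi:\mathcal A\to\mathbb R^n$, there is a distribution $\pi$ on $\mathcal A$, called an *optimal design*, such that
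$$\max_{S\in\mathcal A}(\psi(S)^\top\theta)^2\le n\,\mathbb E_{S\sim\pi}(\psi(S)^\top\theta)^2\quad\text{for all }\theta.\tag{2}$$
Let $q_t(\cdot\mid S,w)$ be the law of the revenue, and let $J=\lceil\log_2(2T^2)\rceil$.

> **Algorithm 1.** Run the warm-up with parameter $\alpha$. In each main round $t$:
>
> 1. Let $\mathcal V_t=\mathbb B\cap\bigcap_{k\le t}\mathcal E_k$. Let $\mu_t$ have density on $\mathcal V_t$ proportional to $\prod_k q_k(Y_k\mid S_k,w)^{1/2}$, the product being over earlier main rounds. Let $\bar w$ be its mean. If $\mathcal V_t$ has zero volume, act arbitrarily instead.
> 2. Let $\mathcal C$ consist of the assortments that are optimal for some $w\in\mathcal V_t$. Put $\bar R(S)=\mathbb E_{\mu_t}R_t(S,w)$ and $\rho=\max_{S\in\mathcal C}\bar R(S)$.
> 3. Put $s_t^2=1/T+2\max_{S\in\mathcal C}\operatorname{Var}_t(S,\bar w)$. Let $\Lambda_t$ be the sum of $s_k^2$ over main rounds $k\le t$, and put $\varepsilon_t=d\,s_t^2/\sqrt{\Lambda_t}$.
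> 4. For $0\le j\le J$, let $\pi^j$ be an optimal design for the features (1) on $\mathcal A_j=\{S\in\mathcal C:\rho-\bar R(S)\le2^j\varepsilon_t\}$.
> 5. Draw $S_t$ from $\pi_t\propto\sum_{j=0}^J2^{-j}\pi^j$.

**Theorem 4.4.** Let $0<\alpha\le10^{-4}/\sqrt{d+1}$. Under Assumption 3.1 and revenue feedback, with probability at least $1-3\delta$, Algorithm 1 satisfies
$$\operatorname{Reg}_T\lesssim d\,\iota\sqrt{\sum_{t=1}^T\bar\sigma_t^2(\alpha)}+\frac{e^{2B}d^2\iota^2}{\alpha^2}.$$

**Discussion of Theorem 4.4.** The largest allowed $\alpha$ gives $\operatorname{Reg}_T\lesssim d\iota\sqrt T+e^{2B}d^3\iota^2$ for all $K$ and $N$. The local variance depends only on $\alpha$, $w^\star$ and the round's items. It equals the variance of the optimal assortment whenever that assortment stays uniquely optimal under utility perturbations of size $\alpha$. For uniform rewards it is at most $e^{2\alpha}\kappa_t^\star$. For non-uniform rewards with near ties, it can exceed the variance $\sigma_t^2$ of the assortment actually offered.

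**Proof sketch of Theorem 4.4.** Suppose the optimal assortment first appears in $\mathcal A_j$ with $j\ge1$. Its revenue can exceed $\rho$ only if it is underestimated by at least $2^{j-1}\varepsilon_t$. By Proposition 4.2, such an error is visible on $\pi^j$, diminished by at most a factor of order $\sqrt d$. The round's regret is therefore at most of order $J\varepsilon_t$, plus $d/\varepsilon_t$ times a squared prediction error. The tempered posterior bounds the sum of these errors, each divided by $s_t^2$, by $O(d\iota)$. Appendix C gives the full proof.

**Remark 4.5 (Noisy revenue).** The result does not rely on recognizing an item from its price. Suppose all rewards are at least $r_{\min}$ and the agent sees only a bit $Y_t\sim\operatorname{Bernoulli}(r_{t,c_t})$. Use $y=Y_t/r_{ti}$ in the warm-up, divide $\zeta$ by $r_{\min}$, and let $q_t$ and $\operatorname{Var}_t$ refer to this bit. The range of the residual in Appendix B grows by a factor $1/r_{\min}$, and Appendix C is unchanged. The regret is $O(d\iota\sqrt T+e^{2B}d^3\iota^2/r_{\min}^2)$.

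### 4.3 An Online Confidence Bound from One Bit

Assume now that rewards are uniform, so $Y_t$ indicates whether a purchase occurred. An optimal assortment has exactly $K$ items.

Given an estimate $w$ and a matrix $H$, put $\hat v_i=v_i(w)$. Let $\hat S$ contain the $K$ items with the largest $\hat v_i$, and let $\hat V=\sum_{i\in\hat S}\hat v_i$. For $|S|=K$, define
$$\Delta(S)=1-\frac1{\hat V}\sum_{i\in S}\hat v_i\ge0,\qquad \phi(S)=\frac1{\hat V}\Big(\sum_{i\in S}\hat v_ix_i-\sum_{i\in\hat S}\hat v_ix_i\Big).$$
Set $\beta=\sqrt{200\,d\iota}$ and fix $\gamma\ge1$. An assortment $S'$ of size $K$ is a *$\gamma$-challenger* if the number $\Gamma=\gamma\beta\|\phi(S')\|_{H^{-1}}$ satisfies
$$\Delta(S')\le2\Gamma,\qquad \beta\|\phi(S)\|_{H^{-1}}\le\Gamma+\tfrac12\Delta(S)\quad\text{for all }|S|=K.\tag{3}$$

Challengers always exist. Take any norm with $\|\cdot\|_{H^{-1}}\le\|\cdot\|_*\le\gamma\|\cdot\|_{H^{-1}}$, and let $S'$ maximize $2\beta\|\phi(S)\|_*-\Delta(S)$. The maximum is at least $0$, its value at $\hat S$, and at most $2\Gamma-\Delta(S')$. Both parts of (3) follow.

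> **Algorithm 2.** Run the warm-up with $\alpha=1/(8\gamma\beta)$. Start from $w=0$ and $H=I_d/B^2$. In each main round $t$:
>
> 1. Set $w\leftarrow\Pi^H_{\mathcal E_t}(w)$, and call the current pair $(w_t,H_t)$.
> 2. *Padding round.* If some $\|x_{ti}\|_{H^{-1}}>\alpha$, set $H\leftarrow H+\alpha^{-2}x_{ti}x_{ti}^\top$, offer any assortment, and end the round.
> 3. *Comparison round.* Otherwise, compute $\hat S$ and a $\gamma$-challenger $S'$. Draw a uniform sign $\xi$. Offer $S'$ if $\xi=1$, and $\hat S$ otherwise.
> 4. With $\phi=\phi(S')$ and $\omega=\hat V/\big(Z(\hat S,w)Z(S',w)\big)$, update, in this order,
> $$H\leftarrow H+\omega\phi\phi^\top,\qquad w\leftarrow w+2\xi\big(Y_t-R_t(S_t,w)\big)H^{-1}\phi.$$

**Theorem 4.6.** Suppose Assumption 3.1 holds, rewards are uniform and $T\ge\alpha^{-2}$. With probability at least $1-2\delta$, every main round of Algorithm 2 satisfies
$$\|w_t-w^\star\|_{H_t}\le\sqrt{200\,d\log(8BT/\delta)},$$
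and
$$\operatorname{Reg}_T\lesssim\gamma\,d\,\iota\sqrt{\sum_{t=1}^T\min\{\sigma_t^2,\kappa_t^\star\}}+\gamma^2e^{2B}d^3\iota^3 .$$

For $T<\alpha^{-2}$ the regret bound holds trivially.

**Discussion of Theorem 4.6.** The random sign cancels the contribution of the items common to $\hat S$ and $S'$. Only swaps remain, and Lemma 4.1 bounds their bias by $O(\alpha\Gamma)$. The bias is thus a small fraction of the confidence width, and the elliptical potential pays for it. Neither the radius nor the leading term has a polynomial factor in $B$. The proof is in Appendix D.

**Remark 4.7 (Computational cost).** Algorithm 2 stores $O(d^2)$ numbers. For $\gamma=1$, a challenger can be found by enumerating the $\binom NK$ assortments. For $\gamma=\sqrt d$, take $\|z\|_*=\sqrt d\,\|H^{-1/2}z\|_\infty$. The objective is then a maximum of $2d$ functions that are additive over items, so $2d$ sorts suffice. A round costs $O(Nd^2+d^3+dN\log N)$ operations and one projection onto an ellipsoid.

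### 4.4 Lower Bounds and Other Kinds of Feedback

**Theorem 4.8.** Let $d\ge2$, $K\ge1$, $U>0$ and $\nu=U/(1+U)^2$. Suppose $B\ge1+2|\log(U/K)|$ and $\nu T\ge d^2$. Every algorithm has a uniform-reward instance, with fixed items and $\kappa_t^\star=\nu$, on which its expected regret is at least

- $(d-1)\sqrt{\nu T}/20$ under revenue feedback;
- $(d-1)\,\nu\sqrt T/20$ under choice feedback.

So the leading terms of Theorem 4.4 and of Theorem 4.6 with $\gamma=1$ are optimal, up to the factor $\iota$, at every variance level. The feedback cannot be reduced any further.

**Theorem 4.9.** Let $h$ be any non-injective function on $[0,1]$, and suppose the agent sees only $h(Y_t)$. There are $B,c>0$ and $d,N,K\le3$, depending only on $h$, with the following property. For all large $T$, every algorithm has expected regret at least $cT^{2/3}$ on some instance.

In the other direction, the identity of the chosen item can be used to beat the variance-dependent rate.

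**Proposition 4.10.** With uniform rewards and choice feedback, a variant of Algorithm 2 satisfies, with probability at least $1-2\delta$,
$$\operatorname{Reg}_T\lesssim e^Bd\,\iota\sqrt T/K+e^{2B}d^3\iota^3 .$$

**Discussion.** Taking $U=1$ and $U=K$ in Theorem 4.8 determines the following minimax rates, up to logarithmic factors, for large $T$ and unrestricted $N$.

| Feedback | Arbitrary rewards, $B\ge1+2\log K$ | Uniform rewards, $B=1$ |
|---|---|---|
| Choice | $d\sqrt T$ | $d\sqrt T/K$ |
| Revenue | $d\sqrt T$ | $d\sqrt{T/K}$ |

**Remark 4.11 (Comparison to earlier lower bounds).** The rate $d\sqrt T/K$ agrees with the lower bound of Chen et al. (2020). Lee and Oh (2025) quote from Lee and Oh (2024) the larger bound $\Omega(d\sqrt{T/K})$ for uniform rewards under choice feedback. That bound cannot hold uniformly in $K$. For fixed $d$, $B=1$, $T=K^3$ and $\delta=1/T$, it is of order $K$, while Proposition 4.10 gives $O(\sqrt K\log K)$. Theorem 4.8 shows that it does hold under revenue feedback. None of our proofs uses it.

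## 5 Conclusion

The variance of the reward governs what can be learned from the reward itself. Revenue feedback attains the variance-dependent rate with no dependence on $K$ or $N$, and no coarser function of the revenue does.

Three questions remain open:

- Can the optimal dependence on $d$ be reached in polynomial time? Algorithm 1 is not efficient, and the efficient form of Algorithm 2 loses $\sqrt d$.
- Can $\sigma_t^2$ replace $\bar\sigma_t^2$ for non-uniform rewards?
- What is the smallest possible additive term? We have not optimized ours.

# Appendix

## A Proofs of the Exchange Inequalities

### A.1 Proof of Lemma 4.1

Let $f(s)=e^s-1-s$. On $[-\alpha,\alpha]$ we have $|f|\le\alpha^2$ and $|f'|\le2\alpha$. Direct expansion gives
$$g_1-g_0-\ell=g_0f(s)+a'\big(f(s)-f(s')\big),\qquad a'(s-s')=\ell-g_0s .$$
Hence $E:=|g_1-g_0-\ell|$ satisfies
$$E\le\alpha^2|g_0|+2\alpha(|\ell|+\alpha|g_0|)\le2\alpha(|g_0|+|\ell|).$$
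Substituting $|\ell|\le|g_0|+|g_1|+E$ and using $2\alpha\le1/2$ yields $E\le8\alpha(|g_0|+|g_1|)$.

If $(s,s')$ has mean zero, then $\mathbb E\ell=0$. Therefore
$$|g_0|\le\mathbb E|g_1|+8\alpha\big(|g_0|+\mathbb E|g_1|\big).$$
Since $8\alpha\le1/3$, this gives $|g_0|\le2\mathbb E|g_1|$. ∎

### A.2 Proof of Proposition 4.2

Put $a_i(w)=v_i(w)(r_i-\rho)$ and
$$\Phi(S,w)=\sum_{i\in S}a_i(w)-\rho=Z(S,w)\big(R(S,w)-\rho\big).$$
Write $\bar Z(S)=Z(S,\bar w)$, and let $S_0$ minimize $\bar Z$ over $\mathcal A$.

**Step 1: the total swap effect is small.** Fix $S\in\mathcal A$. Pair the items of $S\setminus S_0$ with those of $S_0\setminus S$ in any fixed way. Pad the shorter list with blanks that have $a_i\equiv0$ and $x_i=0$. Define
$$G(w)=\sum_{\text{pairs }(i,j)}|a_i(w)-a_j(w)|.$$
Given $w$, form $S^+$ from $S\cap S_0$ and the member of each pair with the larger value of $a_\cdot(w)$, discarding blanks. Then $|S^+|\le\max\{|S|,|S_0|\}\le K$, and
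$$G(w)=2\Phi(S^+,w)-\Phi(S,w)-\Phi(S_0,w).$$

By the choice of $S_0$, both $Z(S,w)$ and $Z(S_0,w)$ are at most $e^\alpha\bar Z(S)$. Thus $Z(S^+,w)\le2e^\alpha\bar Z(S)$. Since $S^+$ is feasible, $R(S^+,w)\le R^\star(w)$. It follows that
$$G(w)\le e^\alpha\bar Z(S)\Big(4(R^\star(w)-\rho)_++2\max_{\mathcal A}|R(\cdot,w)-\rho|\Big)\le5\bar Z(S)M(w).\tag{4}$$

**Step 2: linearize each swap.** For each pair $(i,j)$, apply Lemma 4.1 with
$$a=a_i(\bar w),\quad a'=a_j(\bar w),\quad s=x_i^\top(w-\bar w),\quad s'=x_j^\top(w-\bar w).$$
Under $\mu$ the pair $(s,s')$ has mean zero, so $G(\bar w)\le2\mathbb E_\mu G$. Summing over pairs gives
$$\Phi(S,w)-\Phi(S_0,w)=\Phi(S,\bar w)-\Phi(S_0,\bar w)+\big(\nabla\Phi(S,\bar w)-\nabla\Phi(S_0,\bar w)\big)^\top(w-\bar w)+\mathrm{err}.$$
By (4),
$$|\mathrm{err}|\le8\alpha\big(G(w)+2\mathbb E_\mu G\big)\le40\alpha\bar Z(S)\big(M(w)+2\mathbb E_\mu M\big).$$

**Step 3: normalize and center.** Since $|Z(S,w)/\bar Z(S)-1|\le2\alpha$, the ratio $\Phi(S,w)/\bar Z(S)$ is within $2\alpha M(w)$ of $R(S,w)-\rho$. Set
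$$\theta_0(w)=\big(\Phi(S_0,w)-\nabla\Phi(S_0,\bar w)^\top(w-\bar w),\ w-\bar w\big).$$
Then, for a number $c(S)$ that does not depend on $w$,
$$\big|R(S,w)-c(S)-\psi(S)^\top\theta_0(w)\big|\le42\alpha M(w)+80\alpha\mathbb E_\mu M .$$
The $\mu$-average of the right side is $122\alpha\mathbb E_\mu M$. Subtracting averages proves the claim with $\theta=\theta_0-\mathbb E_\mu\theta_0$. ∎

## B Proof of Lemma 4.3

We first record two identities. Let $H^+=H+\omega\phi\phi^\top$, $w^+=w+o\,(H^+)^{-1}\phi$ and $z=\phi^\top(w^\star-w)$, where $o$ is a scalar. Then
$$\|w^+-w^\star\|_{H^+}^2=\|w-w^\star\|_H^2+\omega z^2-2oz+o^2\|\phi\|_{(H^+)^{-1}}^2,\tag{5}$$
$$\log\frac{\det H^+}{\det H}=\log\big(1+\omega\|\phi\|_{H^{-1}}^2\big)\ge\omega\|\phi\|_{(H^+)^{-1}}^2.\tag{6}$$

Throughout the warm-up, $I_d\preceq W\preceq(1+T)I_d$. Each warm-up round raises $\log\det W$ by at least $\alpha^2/(8\zeta^2)$. So there are at most $8\zeta^2d\iota/\alpha^2$ of them, as claimed.

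Next put $c_B=4e^B$, and apply (5) with $\omega=1$, $\phi=x$ and $o=c_B(y-\operatorname{sig}(x^\top u))$. Since $\operatorname{sig}'\ge1/c_B$ on $[-B,B]$, we have $z\,\mathbb E_to\ge z^2$. Also $|o|\le c_B$, and $o$ ranges over an interval of length $c_B$. Hoeffding's lemma gives
$$\mathbb E_t\exp\big(2c_B^{-2}(z^2-2oz)\big)\le1.$$

Projection onto $\mathbb B$ does not increase the distance to $w^\star$. By Ville's inequality and (6), with probability at least $1-\delta$, at all times
$$\|u-w^\star\|_W^2\le B^2+\tfrac12c_B^2\log(1/\delta)+c_B^2d\log(1+T)\le c_B^2d\iota\le(\zeta-1)^2.$$
Finally, a vector of Euclidean length at most $1/(2T)$ has $W$-norm at most $1$. ∎

## C Proof of Theorem 4.4

We bound the regret of one round by a prediction error, and then bound the sum of the prediction errors.

**Lemma C.1.** Consider a main round in which $\mathcal V_t$ has positive volume. For $w\in\mathcal V_t$, let
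$$D(w)=\mathbb E_{S\sim\pi_t}\mathbb E_{w'\sim\mu_t}\big(R(S,w)-R(S,w')\big)^2.$$
Then
$$R^\star(w)-\mathbb E_{S\sim\pi_t}R(S,w)\le(J+4)\varepsilon_t+121(d+1)D(w)/\varepsilon_t .$$

For discrete laws, write $\mathsf H^2(q,q')=1-\sum_y\sqrt{q(y)q'(y)}$. In a main round, define
$$h_t=\mathbb E_{S\sim\pi_t}\mathbb E_{w\sim\mu_t}\mathsf H^2\big(q_t(\cdot\mid S,w),\,q_t(\cdot\mid S,w^\star)\big).$$
Set $h_t=0$ in warm-up rounds and whenever $\mu_t$ is undefined.

**Lemma C.2.** With probability at least $1-2\delta$, the event of Lemma 4.3 holds and $\sum_th_t\le d\iota$.

### C.1 Main Proof of Theorem 4.4

Work on the event of Lemma C.2, and fix a main round. The set $\mathcal V_t$ is $\alpha$-local and contains both $w^\star$ and $\bar w$. Hence, for $S\in\mathcal C$,
$$\operatorname{Var}_t(S,w^\star)\le s_t^2\le1/T+4\bar\sigma_t^2(\alpha).\tag{7}$$

Let $q$ and $q^\star$ be the revenue laws of $S$ under $w\in\mathcal V_t$ and under $w^\star$. Using the Cauchy–Schwarz inequality and $q\le e^{2\alpha}q^\star$,
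$$\begin{aligned}
\big(R(S,w)-R(S,w^\star)\big)^2&=\Big(\sum_y\big(y-R(S,w^\star)\big)\big(q(y)-q^\star(y)\big)\Big)^2\\
&\le2\mathsf H^2(q,q^\star)\,(1+e^\alpha)^2\operatorname{Var}(S,w^\star).
\end{aligned}$$
Thus $D(w^\star)\le9s_t^2h_t$.

By Lemma C.1, the conditional expected regret of the round is at most
$$(J+4)\frac{d\,s_t^2}{\sqrt{\Lambda_t}}+2178\sqrt{\Lambda_t}\,h_t .$$
Let $\Lambda$ be the final value of $\Lambda_t$. We have $\sum_ts_t^2/\sqrt{\Lambda_t}\le2\sqrt\Lambda$ and $J\lesssim\iota$. So these expectations sum to $O(d\iota\sqrt\Lambda)$. By (7), $\Lambda\le1+4\sum_t\bar\sigma_t^2(\alpha)$.

Let $X_t\in[0,1]$ be the regret of a main round. Then $\mathbb E_te^{X_t}\le e^{2\mathbb E_tX_t}$. Ville's inequality gives
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\log(1/\delta)$$
with probability at least $1-\delta$. Adding one for each warm-up round completes the proof. ∎

### C.2 Proof of Lemma C.1

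Drop the index $t$, and put $n=d+1$ and $\Gamma_j=2^j\varepsilon$. Since $\varepsilon\ge1/(2T^2)$, we have $\mathcal A_J=\mathcal C$. The weight of $\pi^j$ in $\pi$ lies between $2^{-j-1}$ and $2^{-j}$.

Let $e_w(S)=R(S,w)-\bar R(S)$. Define the following functions of $w\in\mathcal V$:
$$m_j=\max_{\mathcal A_j}|e_w|,\qquad E_j=\|e_w\|_{L^2(\pi^j)},\qquad \Psi=(R^\star(w)-\rho)_+ .$$
For $f\ge0$, write $f^\sharp=f+\mathbb E_\mu f$. This operation is linear and monotone, and $(f^\sharp)^\sharp\le3f^\sharp$. The bias–variance identity says that $D=\big(\|e_w\|^2_{L^2(\pi)}\big)^\sharp$. Consequently
$$(E_j^\sharp)^2\le2(E_j^2)^\sharp\le2^{j+2}D.\tag{8}$$

**Step 1: extrapolate from each design.** Apply Proposition 4.2 to $\mathcal A_j$, for which $M\le m_j+\Gamma_j+\Psi$. On $\mathcal A_j$, the function $e_w$ is within $202\alpha M^\sharp$ of a linear function of $\psi$. By (2) and $404\alpha\sqrt n\le1/20$,
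$$m_j\le\sqrt nE_j+(\sqrt n+1)\,202\alpha M^\sharp\le\sqrt nE_j+\tfrac1{20}\big(m_j^\sharp+2\Gamma_j+\Psi^\sharp\big).$$
Applying $\sharp$ to both sides gives
$$m_j^\sharp\le\sqrt nE_j^\sharp+\tfrac1{20}\big(3m_j^\sharp+4\Gamma_j+3\Psi^\sharp\big).$$
After rearranging,
$$m_j\le m_j^\sharp\le2\sqrt nE_j^\sharp+\tfrac14\Gamma_j+\tfrac15\Psi^\sharp.\tag{9}$$

**Step 2: bound the optimal revenue.** Let $S_w\in\mathcal C$ be optimal for $w$, and let $j$ be the least index with $S_w\in\mathcal A_j$. Then $\rho-\bar R(S_w)\ge(\Gamma_j-\varepsilon)/2$, also when $j=0$. By (9),
$$R^\star(w)-\rho\le m_j-\frac{\Gamma_j}2+\frac\varepsilon2\le2\sqrt nE_j^\sharp-\frac{\Gamma_j}4+\frac{\Psi^\sharp}5+\frac\varepsilon2 .$$
Now use $2\sqrt n\,x-\Gamma_j/4\le4nx^2/\Gamma_j$ together with (8). The resulting upper bound is nonnegative, so on all of $\mathcal V$,
$$\Psi\le16nD/\varepsilon+\Psi^\sharp/5+\varepsilon/2 .$$
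Apply $\sharp$ once more, noting that $D^\sharp\le3D$. This gives $\Psi^\sharp\le48nD/\varepsilon+\frac35\Psi^\sharp+\varepsilon$. Hence
$$\Psi\le120nD/\varepsilon+\tfrac52\varepsilon .$$

**Step 3: add the cost of exploration.** We have
$$R^\star(w)-\mathbb E_\pi R(S,w)\le\Psi+\mathbb E_\pi\big[\rho-\bar R(S)\big]+\mathbb E_\pi|e_w(S)|.$$
The middle term is at most $\sum_j2^{-j}\Gamma_j=(J+1)\varepsilon$. The last is at most $\sqrt D\le\varepsilon/2+D/(2\varepsilon)$. ∎

### C.3 Proof of Lemma C.2

In a main round, let
$$L_t(w)=\Big(\frac{q_t(Y_t\mid S_t,w)}{q_t(Y_t\mid S_t,w^\star)}\Big)^{1/2},\qquad U_t=\mathbb E_{w\sim\mu_t}L_t(w).$$
Set $L_t=U_t=1$ in warm-up rounds and whenever $\mu_t$ is undefined. Then $\mathbb E_tU_t=1-h_t\le e^{-h_t}$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_th_t\le\log(1/\delta)-\log\prod_tU_t .$$

Assume also the event of Lemma 4.3. The sets $\mathcal V_t$ decrease, so telescoping the normalizing constants of $\mu_t$ gives
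$$\prod_tU_t\ge\frac1{\operatorname{vol}\mathbb B}\int_{\mathcal V_T}\prod_tL_t(w)\,dw .$$

The ball $w^\star+(\mathbb B-w^\star)/(4BT)$ lies in $\mathbb B$ and within distance $1/(2T)$ of $w^\star$. It is therefore contained in every $\mathcal V_t$. On this ball, $L_t\ge e^{-1/(2T)}$. Hence $\prod_tU_t\ge(4BT)^{-d}e^{-1/2}$, and $\sum_th_t\le d\iota$. ∎

## D Proofs of Theorem 4.6 and Proposition 4.10

We analyze a slightly more general update that covers both results. In a comparison round, the agent selects $I\subseteq\hat S\cap S'$ before drawing $\xi$, and observes
$$y=\mathbb 1\{c_t\notin I\cup\{0\}\}.$$
Its mean under $(S,w)$ is $P(S,w)=1-Z(I,w)/Z(S,w)$. Put
$$\omega_0=\frac{\hat V}{Z(\hat S,w_t)Z(S',w_t)},\qquad \omega=Z(I,w_t)\,\omega_0\le1,\qquad o=2\xi\big(y-P(S_t,w_t)\big).$$
The update is $H^+=H+\omega\phi\phi^\top$ and $w^+=w_t+o(H^+)^{-1}\phi$. Algorithm 2 is the case $I=\emptyset$.

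**Step 1: deterministic bounds.** In a comparison round, $\|\phi\|_2\le2$ and $\|\phi\|_{H^{-1}}\le2\alpha$. Therefore $\Gamma\le1/4$ and $\Delta(S')\le1/2$.

Each round adds to $H$ a matrix of norm at most $\alpha^{-2}\le T$. So $\log\det H$ grows by at most $d\log(1+B^2T^2)\le2d\iota$ in total. A padding round at least doubles the determinant, so there are at most $3d\iota$ such rounds. By (6) and $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_{\text{comparisons}}\omega\|\phi\|_{H^{-1}}^2\le4d\iota.\tag{10}$$

**Step 2: the exchange bound.** Call a main round *good* if $w^\star\in\mathcal E_t$ and $\|w_t-w^\star\|_{H_t}\le\beta$. This is determined before $\xi$ is drawn. Fix a good comparison round, so that $|x_i^\top(w^\star-w_t)|\le\alpha$ for all $i$.

For $|S|=K$, define $z(S)=\phi(S)^\top(w^\star-w_t)$, and define $b(S)$ by
$$F(S):=\frac{Z(S,w^\star)-Z(\hat S,w^\star)}{\hat V}=-\Delta(S)+z(S)+b(S).$$
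By (3), $|z(S)|\le\Gamma+\Delta(S)/2$.

Pair $S\setminus\hat S$ with $\hat S\setminus S$. For each pair $(i,j)$, apply Lemma 4.1 with
$$a=\hat v_i/\hat V,\quad a'=\hat v_j/\hat V,\quad s=x_i^\top(w^\star-w_t),\quad s'=x_j^\top(w^\star-w_t).$$
Every $g_0$ is nonpositive, so $\sum|g_0|=\Delta(S)$.

Starting from $\hat S$, form $S^+$ by making the swaps with $\ell\ge0$, and $S^-$ by making the others. Then $\Delta(S^+)+\Delta(S^-)=\Delta(S)$, and
$$\sum|\ell|=z(S^+)-z(S^-)\le2\Gamma+\Delta(S)/2 .$$
Hence $|b(S)|\le3\alpha\Delta(S)+4\alpha\Gamma$. Since $\Delta(S')\le2\Gamma$, $|z(S')|\le\Gamma$ and $\alpha\le1/100$, we obtain
$$F(S)\le2\Gamma\ \text{ for all }S,\qquad |b(S')|\le10\alpha\Gamma,\qquad |F(S')|\le4\Gamma.\tag{11}$$

**Step 3: moments of the observation.** Write $z=z(S')$, and note that $|z|\le2\alpha$. For every $w$,
$$P(S',w)-P(\hat S,w)=Z(I,w)\frac{Z(S',w)-Z(\hat S,w)}{Z(S',w)Z(\hat S,w)}.$$
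At $w_t$ this equals $-\omega\Delta(S')$. At $w^\star$ it equals $\omega\chi F(S')$ for some $\chi\in[e^{-3\alpha},e^{3\alpha}]$. The mean of $o$ is the second value minus the first. By (11),
$$\mathbb E_to=\omega(z+\tilde b),\qquad |\tilde b|=\big|b(S')+(\chi-1)F(S')\big|\le26\alpha\Gamma=\tfrac{13}4\|\phi\|_{H^{-1}}.$$

For $S\in\{\hat S,S'\}$, we have
$$P(S,w_t)\big(1-P(S,w_t)\big)\le Z(I,w_t)\frac{Z(S,w_t)-1}{Z(S,w_t)^2}\le\omega .$$
It follows that $\mathbb E_to^2\le4e^{2\alpha}\omega\le5\omega$. Also $|o|\le2$.

**Step 4: the confidence bound.** Put $\lambda=\|\phi\|^2_{H^{-1}}\le4\alpha^2$ and $Q=-2oz+o^2\lambda$. By (5), the round increases $\|w-w^\star\|_H^2$ by at most $\omega z^2+Q$. Step 3 gives $|Q|\le1$ and
$$\mathbb E_tQ\le-\tfrac32\omega z^2+2\omega\tilde b^2+5\omega\lambda,\qquad \mathbb E_tQ^2\le40\omega(z^2+\lambda^2).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$80\log\mathbb E_te^{(\omega z^2+Q)/80}\le\omega z^2+\mathbb E_tQ+\tfrac1{80}\mathbb E_tQ^2\le28\,\omega\lambda .$$

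Apply Ville's inequality along the good comparison rounds, and use (10). With probability at least $1-\delta$, every partial sum of $\omega z^2+Q$ over those rounds is at most $112d\iota+80\log(1/\delta)$.

Intersect this event with that of Lemma 4.3, and suppose all earlier main rounds were good. The quantity $\|w-w^\star\|_H^2$ starts at no more than $1$. Projections do not increase it. Each padding round adds $\alpha^{-2}(x^\top(w-w^\star))^2\le1$. Therefore
$$\|w_t-w^\star\|_{H_t}^2\le1+3d\iota+112d\iota+80\log(1/\delta)\le200d\iota .$$
By induction, every main round is good.

**Step 5: regret.** Let $S^\star$ be optimal in a comparison round. We have $Z(S^\star,w^\star)\ge e^{-\alpha}Z(\hat S,w_t)$ and $Z(S_t,w^\star)\ge e^{-\alpha}Z(S',w_t)$. By (11), the round's regret is
$$\frac{\hat V\big(F(S^\star)-F(S_t)\big)}{Z(S^\star,w^\star)Z(S_t,w^\star)}\le6e^{2\alpha}\omega_0\Gamma\le7\omega_0\Gamma .$$
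The Cauchy–Schwarz inequality, (10) and Lemma 4.3 now give
$$\operatorname{Reg}_T\lesssim\gamma d\iota\sqrt{\sum_{\text{comparisons}}\frac{\omega_0}{Z(I,w_t)}}+\gamma^2e^{2B}d^3\iota^3.\tag{12}$$

An assortment of total attraction $V$ has reward variance $V/(1+V)^2$. The logarithm of this variance is $1$-Lipschitz in $\log V$. Since $\Delta(S')\le1/2$, we have $\omega_0\le2\operatorname{Var}(S,w_t)$ for both $S=\hat S$ and $S=S'$. Moreover, the true optimal total attraction is within a factor $e^\alpha$ of $\hat V$. Hence
$$\omega_0\le3\min\{\sigma_t^2,\kappa_t^\star\}.$$
Taking $I=\emptyset$ in (12) proves Theorem 4.6. ∎

**Proof of Proposition 4.10.** Run the general update with $\gamma=2$. The claim is trivial if $T<\alpha^{-2}$, so assume otherwise.

Compute a $1$-challenger, and split its swaps from $\hat S$ into two groups of at most $\lceil K/2\rceil$ swaps each. Both $\phi$ and $\Delta$ are additive over swaps, and each swap contributes a nonnegative amount to $\Delta$. Let $S'$ make only the swaps in the group with the larger $\|\phi\|_{H^{-1}}$. By the triangle inequality, $S'$ is a $2$-challenger.

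Take $I=\hat S\cap S'$. The bit $y$ is observable under choice feedback. Since $|I|\ge\lfloor K/2\rfloor$, we have $Z(I,w_t)\ge Ke^{-B}/3$. Also $\omega_0\le3\kappa_t^\star\le3e^B/K$. Substituting both bounds into (12) proves the claim. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 4.8

We use Assouad's hypercube argument. Let $m=d-1$, $b=\log(U/K)$ and $0<\epsilon\le1/5$. For each $s\in\{\pm1\}^m$, include $K$ items with feature $(1,s/\sqrt m)/\sqrt2$. For $\theta\in\{\pm1\}^m$, let
$$w_\theta=\sqrt2\,\big(b-\epsilon,\ \epsilon\theta/\sqrt m\big)\in\mathbb B .$$
An item whose sign vector differs from $\theta$ in $k$ places has attraction $(U/K)e^{-2\epsilon k/m}$. So the optimal total attraction is $U$, and $\kappa_t^\star=\nu$.

View an assortment as $K$ slots, and give each empty slot a fixed default sign vector. Let $f_{tj}$ be the fraction of slots whose $j$th sign differs from $\theta_j$. If $S_t$ has total attraction $V$, its regret satisfies
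$$\operatorname{reg}_t=\frac{U-V}{(1+U)(1+V)}\ge\nu\Big(1-\frac VU\Big)\ge\frac{\nu\epsilon}m\sum_{j=1}^mf_{tj}.$$
Here we used $1-e^{-2x}\ge x$ on $[0,1/5]$.

Suppose the laws of the history under any two neighboring $\theta$ have KL divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Pairing neighbors shows that $\mathbb E_\theta f_{tj}$, averaged over $\theta$, is at least $1/4$. Some $\theta$ then has expected regret at least $\nu\epsilon T/4$.

It remains to choose $\epsilon$. Passing to a neighbor changes each utility by at most $2\epsilon/m$.

*Revenue feedback.* Take $\epsilon=m/(5\sqrt{\nu T})$. The log-odds of a purchase change by at most $2\epsilon/m$. With $R=R_t(S_t,w_\theta)$, the divergence in one round is therefore at most
$$\frac12\Big(\frac{2\epsilon}m\Big)^2e^{2\epsilon/m}R(1-R)\le\frac{3\epsilon^2}{m^2}\big(\nu+\operatorname{reg}_t\big).$$
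If some $\theta$ has expected regret above $\nu T\ge m\sqrt{\nu T}$, we are done. Otherwise the total divergence is at most $6\epsilon^2\nu T/m^2\le1/2$.

*Choice feedback.* Take $\epsilon=m/(5\sqrt T)$. The divergence in one round is $\log\mathbb Ee^X-\mathbb EX$, where $X$ is the change in the chosen option's utility. By Hoeffding's lemma it is at most $2\epsilon^2/m^2$. The total is at most $2/25$. ∎

### E.2 Proof of Theorem 4.9

Let $h(a)=h(b)$ with $a<b$. If $a=0$, take $K=1$ and two items with reward $b$ and features $e_1,e_2$, and let $w^\star\in\{e_1,e_2\}$. The feedback is constant, so the regret is linear on one of the two instances.

Now let $a>0$. We construct a failure of local observability in the sense of partial monitoring (Bartók et al., 2014). Put
$$u=a/b,\qquad \tau=\frac{u(a+b)}{1+2u}<a,\qquad \epsilon=T^{-1/3}.$$
Take $d=N=K=3$, features $e_1,e_2,e_3$ and rewards $(b,a,\tau)$. Consider the two attraction vectors
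$$v^\pm=(u\pm\epsilon,\ u\mp\epsilon,\ 1).$$
For large $T$, both are realized with $B=1+2|\log u|$.

At $\epsilon=0$, the optimal assortments are exactly $A=\{1,2\}$ and $A'=\{1,2,3\}$. So for large $T$, every other assortment has gap at least some $c_1>0$ in both instances. Moreover,
$$R^\pm(A)=\tau\pm\frac{\epsilon(b-a)}{1+2u},\qquad R^\pm(A')=\tau\pm\frac{\epsilon(b-a)}{2+2u}.$$
Thus $A$ is optimal under $v^+$, $A'$ is optimal under $v^-$, and every nonzero gap is at least $c_2\epsilon$ for some $c_2>0$.

Items $1$ and $2$ produce the same signal, and their total attraction is the same in both instances. Hence offering $A$ or $A'$ gives no information about the sign. Any other assortment contributes divergence at most $C\epsilon^2$, where $C$ depends only on $u$.

Let $n$ be the expected number of rounds under $v^+$ in which neither $A$ nor $A'$ is offered. If $n\ge T^{2/3}$, the regret under $v^+$ is at least $c_1T^{2/3}$.

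Otherwise, the two laws of the history have divergence at most $C$. Apply the Bretagnolle–Huber inequality to the event that $A$ is offered at least $T/2$ times. The two expected regrets then sum to at least
$$\frac{c_2\epsilon T}{2}\cdot\frac{e^{-C}}2=\Omega(T^{2/3}).\qquad∎$$
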